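\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{$1D$ to $nD$ with Few Bits: Warm Starts and Independent Coins in Nested Global Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A nested meta algorithm minimizes a function of $d$ variables by launching a fresh univariate optimizer on every line it visits. We ask how much such an optimizer must be told at its launch. On Lipschitz objectives of near-optimality dimension $z\geq1$, unrestricted algorithms reach accuracy $\epsilon$ in $O(\epsilon^{-z})$ evaluations. We prove that, with warm-start messages of $c\log_2(1/\epsilon)$ bits, $0\leq c\leq d$, the optimal exponent of deterministic nested algorithms is $\Theta(z\sqrt{d/(c+z)})$. Without messages, it lies between $\sqrt{zd}-z-1$ and $\sqrt{zd}$. If the optimizers toss independent coins, the optimal exponent without messages drops to $\Theta(z^{2/3}d^{1/3})$, whereas a shared random seed gives no such gain. We also determine the order of the exponent when both coins and messages are available.
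\end{abstract}

\section{Introduction}

In global optimization, an unknown and possibly non-convex loss is accessible only through its values, and the cost of a method is the number of values it requests. Under a Lipschitz condition, the univariate problem is solved by the algorithm of Piyavskii \cite{piyavskii} and Shubert \cite{shubert}, whose number of iterations was analyzed by Hansen et al. \cite{hansen}.

In $d$ variables, accuracy $\epsilon$ costs order $\epsilon^{-d}$ evaluations in the worst case, but many objectives are far easier. Perevozchikov \cite{perevozchikov} and Munos \cite{munos} show that branch and bound needs only $O(\epsilon^{-z})$ evaluations, where $0<z\leq d$ is the near-optimality dimension. Bouttier et al. \cite{bouttier} prove the same for the multivariate Piyavskii--Shubert algorithm. Bachoc et al. \cite{bachoc} characterize the cost of certified optimization on each instance up to a logarithm. Zhao \cite{zhao} removes this logarithm and shows that randomization saves only a constant factor there, for fixed $d$ and a Lipschitz bound that is not tight. All these methods pool their evaluations in one place.

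The nested scheme instead optimizes one coordinate inside another \cite{piyavskii,strongin}. Gergel et al. \cite{gergel} allow its univariate subproblems to be suspended and resumed, and Strongin et al. \cite{block} nest blocks of coordinates. Our starting point is the meta algorithm of Gokcesu and Gokcesu \cite{source}, which nests any noise-robust univariate optimizer. They bound its average regret after $T$ evaluations by a multiple of the univariate average regret at horizon $\lfloor T^{1/d}\rfloor$. This guarantee is at best of order $T^{-1/d}$, however small $z$ is.

In \cite{source}, an inner optimizer knows nothing of what was learned on other lines. It receives a preset budget and noise bound, and it does not even see the outer coordinates. At the other extreme, about $d\log_2(1/\epsilon)$ bits per launch would let the outermost optimizer dictate every query. We ask what can be achieved in between, and whether it helps to nest randomized optimizers. We find the following optimal exponents of $1/\epsilon$, where the constants in $\Theta$ are absolute.

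\begin{center}
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{l|c|c}
 & no message & $c\log_2(1/\epsilon)$ bits\\\hline
deterministic & $\sqrt{zd}-O(z)$ & $\Theta\Big(z\sqrt{\frac{d}{c+z}}\Big)$\\
randomized & $\Theta(z^{2/3}d^{1/3})$ & $\Theta\Big(z\sqrt{\frac{d}{c+z^{2/3}d^{1/3}}}\Big)$
\end{tabular}
\end{center}

Thus nesting can do much better than the exponent $d$. However, an exponent of order $z$ requires messages that are a constant fraction as long as the whole query point. We know of no published bounds of this kind for nested algorithms.

Several of our tools are borrowed. Sending a hash to a receiver who holds a short list is the idea of Slepian and Wolf \cite{slepian} and Orlitsky \cite{orlitsky}. We fix the hash functions by the argument of Newman \cite{newman}, and our beam search is the $M$-algorithm of coding theory \cite{anderson}. Communication by rejection sampling appears in \cite{hopper}, and our lower bound uses an encoding argument in the style of \cite{gennaro}.

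\section{Preliminaries and the Meta Algorithms}

Throughout, $1\leq z\leq d$. For $f:[0,1]^d\to\mathbb{R}$, we write $f_*=\min f$ and $\Delta=f-f_*$. We use the volume form of the near-optimality dimension.

\begin{definition}
For $C\geq1$, the class $\cF(z,C)$ consists of the functions with $f_*\in[0,1]$ such that, for all $x,y$ and $r>0$,
\begin{align*}
|f(x)-f(y)|\leq\|x-y\|_1,\qquad \vol\{\Delta\leq r\}\leq Cr^{d-z}.
\end{align*}
\end{definition}

In a grid of side $r$, a cube that contains a point with $\Delta\leq Ar$ lies in $\{\Delta\leq(A+d)r\}$. Hence, the number of such cubes is at most
\begin{align}
C(A+d)^d\,r^{-z}.\label{eq:count}
\end{align}

\begin{definition}
An \emph{optimizer of level $j$} has a prefix $(x_1,\ldots,x_{j-1})$, which is fixed at its launch. Whenever it is called, it outputs $(x_j,\ldots,x_d)$ and is told $f(x)$. At level $d$, it simply picks $x_d$. At a level $j<d$, it either launches a new child of level $j+1$ at a value $x_j$ of its choice, or selects a child that it launched earlier, and it calls that child once. At each launch, it gives the child one of $M$ possible \emph{messages}.

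The decisions of an optimizer depend only on its level, its message, and its own past outputs and values. In the \emph{randomized} case, they may also depend on its own coins, which are independent of all others. A \emph{nested algorithm} is one optimizer of level $1$, called repeatedly.
\end{definition}

The meta algorithm of \cite{source}, with any univariate optimizer and any preset budgets, is a deterministic nested algorithm with $M=1$. As there, the prefix is hidden; otherwise, its low-order digits would be a message of unlimited length. Note that a parent can recompute whatever a deterministic child computes, since it sees the child's outputs and values.

\begin{definition}
For $c\geq0$, let $\cD(c)$ be the infimum of all $\gamma$ with the following property. For every $C$ and all small enough $\epsilon$, some deterministic nested algorithm with $M\leq\epsilon^{-c}$ evaluates a point with $\Delta\leq\epsilon$ within $\epsilon^{-\gamma}$ evaluations, on every $f\in\cF(z,C)$. We define $\cR(c)$ likewise for randomized nested algorithms that succeed with probability at least $1/2$.
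\end{definition}

Both exponents also depend on $d$ and $z$. An exponent $\gamma$ corresponds to the simple regret $T^{-1/\gamma}$. The average regret is treated in Remark~\ref{rem:average}.

We use two meta algorithms. Algorithm~\ref{alg:elim} sends no messages. It replaces the preset budgets of \cite{source} with successive elimination, and all of its levels run the same rule.

\begin{algorithm}[!t]
\caption{Nested Elimination, level $j$}\label{alg:elim}
\begin{algorithmic}[1]
\STATE $e_j\leftarrow d-j+1$, $L\leftarrow\{[0,1]\}$
\FOR{stage $k=0,1,2,\ldots$}
\FOR{$I\in L$}
\STATE Launch a child at the midpoint of $I$, call it until it completes stage $k$, and let $\tilde g(I)$ be its $\hat g_k$. If $j=d$, let $\tilde g(I)$ be the evaluation at the midpoint.
\ENDFOR
\STATE $\hat g_k\leftarrow\min_{I\in L}\tilde g(I)$
\STATE $L\leftarrow$ the halves of all $I\in L$ with $\tilde g(I)\leq\hat g_k+e_j2^{-k-1}$
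\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:beam} uses messages. Most of its levels, the followers, rediscover their own coordinate, and they are helped by a hash value only when their candidate list grows long. A few levels, the heads, search for these hash values.

Fix integers $B\geq\lambda\geq1$ and a large integer $n$. A \emph{cell} of depth $s\leq B$ is an interval $[in^{-s},(i+1)n^{-s}]\subseteq[0,1]$, and a \emph{cube} of depth $s$ is a product of $d$ such cells. We write $I^{(s)}$ for the ancestor of depth $s$ of a cell $I$. We also use the constants
\begin{align}
\Lambda_1=d+3,\qquad\Lambda_{j+1}=2\Lambda_j(dB+1)^B,\label{eq:Lambda}
\end{align}
which do not depend on $n$.

\begin{definition}
A \emph{plan} consists of
\begin{itemize}
\item a guess $v\in[0,1]$ of $f_*$, which is a multiple of $n^{-B}$;
\item hash functions $\chi_1,\ldots,\chi_d$ from cells to $\{1,\ldots,n^{\lambda+2}\}$;
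\item a division of the levels into \emph{heads} and \emph{followers}, where level $1$ is a head;
\item integers $0\leq\beta_j(s)\leq dB$ and $0\leq\theta_j\leq\Lambda_{j+1}$, for $1\leq j\leq d$ and $1\leq s\leq B$.
\end{itemize}
The \emph{block} of a head is the maximal, possibly empty, run of followers directly after it. A pair $(j,s)$ is a \emph{mark} if $j$ is a follower and $\beta_j(s)\geq\lambda$.
\end{definition}

A message consists of the plan, a depth $k\in\{1,\ldots,B\}$ and a collection $\sigma$ of \emph{hints}. A head receives no hints. A follower $j$ receives a hash value $\sigma_{i,s}$ for each mark $(i,s)$ in its block with $i\geq j$ and $s<k$. Each optimizer searches a tree whose nodes of depth $s\leq k$ are as follows.
\begin{itemize}
\item For a follower $j$, a node is a cell $I$ of depth $s$ with $\chi_j(I^{(s')})=\sigma_{j,s'}$ for all marks $(j,s')$ with $s'<s$. Its hints are the received $\sigma_{i,s'}$ with $i>j$ and $s'<s$.
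\item For a head, a node is any cell of depth $s$ together with any choice of hints for the marks $(i,s')$ of its block with $s'<s$.
\end{itemize}
The parent of a node is obtained by truncation to depth $s-1$.

The score returned by Algorithm~\ref{alg:beam} is small only if the candidate list has the size that the plan predicts, with a margin. Rejecting lists that are too \emph{short} is what will limit the number of hints. The margin will let the same hints work while the prefix is still being refined.

\begin{algorithm}[!t]
\caption{Nested Beam Search, level $j$}\label{alg:beam}
\begin{algorithmic}[1]
\STATE Inputs: plan, depth $k$, hints $\sigma$
\STATE $L_0\leftarrow\{\text{root}\}$, $\mu(\text{root})\leftarrow-\infty$
\FOR{$s=1$ \TO $k$}
\FOR{each node $u$ whose parent $u'$ is in $L_{s-1}$}
\STATE Launch a child at the midpoint of the cell of $u$, with depth $s$ and the hints of $u$. Run it to completion, and let $S$ be its score. If $j=d$, evaluate instead, and let $S=\min\{\Lambda_{d+1},n^s(f(x)-v)\}$.
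\STATE $\mu(u)\leftarrow\max\{\mu(u'),S\}$
\ENDFOR
\STATE $\lo_s,\hi_s\leftarrow$ the $n^{\beta_j(s)}$-th and $n^{\beta_j(s)+1}$-th smallest of these values $\mu(u)$ ($+\infty$ if there are too few)
\STATE $L_s\leftarrow$ the $n^{\beta_j(s)+1}$ of these nodes with the smallest $\mu$ (all of them if there are fewer)
\ENDFOR
\STATE $\hi\leftarrow\min\{\Lambda_{j+1},\hi_1,\ldots,\hi_k\}$, $\lo\leftarrow\min\{\hi,\lo_k\}$
\STATE Return the score $\max\{\lo-\theta_j,\ \theta_j+2\Lambda_j-\hi\}$
\end{algorithmic}
\end{algorithm}

\section{Regret Analyses}

\subsection{No messages}

Let $g_j(x_1,\ldots,x_j)$ be the minimum of $f$ over the remaining coordinates, so that $g_0=f_*$ and $g_d=f$. Each $g_j$ is $1$-Lipschitz.

\begin{lemma}\label{lem:elim}
Consider Algorithm~\ref{alg:elim} at level $j$ with prefix $p$. For every $u$ in an interval of stage $k$, we have
\begin{align*}
0\leq\hat g_k-g_{j-1}(p)&\leq e_j2^{-k-1},\\
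g_j(p,u)-g_{j-1}(p)&\leq3d\,2^{-k}.
\end{align*}
\end{lemma}
\begin{proof}
We use downward induction on $j$. At stage $k$, the value $\tilde g(I)$ exceeds $g_j(p,\cdot)$ at the midpoint of $I$ by an amount in $[0,(e_j-1)2^{-k-1}]$. Hence, $\hat g_k\geq g_{j-1}(p)$. An interval containing a minimizer of $g_j(p,\cdot)$ has $\tilde g(I)\leq g_{j-1}(p)+e_j2^{-k-1}$, so it is never discarded. This gives the first claim.

The second claim is trivial for $k=0$. For $k\geq1$, the point $u$ is within $2^{-k}$ of the midpoint of an interval that survived stage $k-1$. At that midpoint, $g_j\leq g_{j-1}(p)+2e_j2^{-k}$.
\end{proof}

\begin{theorem}\label{thm:elim}
We have $\cD(0)\leq\sqrt{zd}$.
\end{theorem}
\begin{proof}
When level $1$ completes stage $K$, some evaluation has $\Delta\leq d2^{-K-1}$. Each evaluation so far belongs to a distinct chain of dyadic intervals $(I_1,\ldots,I_d)$, of lengths $2^{-k_j}$ with $K\geq k_1\geq\cdots\geq k_d\geq0$. There are at most $(K+1)^d$ depth vectors, so it suffices to show that each occurs in $O(2^{K\sqrt{zd}})$ chains.

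Fix a vector that occurs. Let $U_i$ be the number of distinct initial parts $(I_1,\ldots,I_i)$ of its chains, with $U_0=1$. By Lemma~\ref{lem:elim}, $g_i-f_*\leq3d^22^{-k_i}$ at the midpoint of such a part. By \eqref{eq:count}, its ancestors of length $2^{-k_i}$ form one of at most $C_12^{zk_i}$ tuples, where $C_1=C(4d^2)^d$. Hence, for $0\leq p<i$,
\begin{align*}
U_i\leq U_p\,C_12^{zk_i}\prod_{p<j\leq i}2^{k_j-k_i}.
\end{align*}
Put $b_j=k_j-\log_2(U_j/(C_1U_{j-1}))$. Since $U_j\leq2^{k_j}U_{j-1}$, we have $b_j\geq0$, and the last inequality gives
\begin{align}
\sum_{p<j\leq i}(k_i-b_j)\leq zk_i,\qquad0\leq p\leq i.\label{eq:blocks}
\end{align}

Among the nonnegative vectors that satisfy \eqref{eq:blocks} and have the same sum, replace $b$ by one that minimizes $\sum_jb_j^2$. This vector is nonincreasing. Indeed, if $b_j<b_{j+1}$, replace both by their mean. A sum in \eqref{eq:blocks} that ends at $j$ decreases. A sum that starts at $j+1$ becomes the mean of the old sums that start at $j$ and at $j+2$. The other sums are unchanged, which contradicts minimality.

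The positive terms among $k_i-b_1,\ldots,k_i-b_i$ now form a final segment, so $\sum_{j\leq i}(k_i-b_j)_+\leq zk_i$. For $0<s\leq k_1$, let $i$ be the last index with $k_i\geq s$. The function $t\mapsto\sum_{j\leq i}(t-b_j)_+$ is convex and vanishes at $0$, whence
\begin{align*}
\sum_{j:\,k_j\geq s}(s-b_j)_+\leq zs.
\end{align*}
Integrating over $s$ gives $\sum_j(k_j-b_j)_+^2\leq zK^2$. By the Cauchy--Schwarz inequality,
\begin{align*}
\log_2(U_d/C_1^d)=\sum_j(k_j-b_j)\leq K\sqrt{zd}.
\end{align*}
\end{proof}

\subsection{Short messages}

We compare Algorithm~\ref{alg:beam} with a discrete version of itself. The \emph{table} of $f$ assigns to each cube $Q$ of depth $s\leq B$ the integer
\begin{align*}
\min\{\Lambda_{d+1},\lfloor n^s\min\nolimits_Q\Delta\rfloor\}.
\end{align*}
We call $Q$ \emph{low} if this integer is less than $\Lambda_{d+1}$. By \eqref{eq:count}, there are $O(n^{zs})$ low cubes of depth $s$. Here and below, the constants may depend on $d,z,B,C$, but not on $n$ or $f$.

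Each evaluation is made at the midpoints of cells $I_1,\ldots,I_d$ of nonincreasing depths. The \emph{reference scores} are those obtained when the score of this evaluation is replaced by the table entry of $I_1^{(s)}\times\cdots\times I_d^{(s)}$, where $s$ is the depth of $I_d$. They are integers. The reference score of an optimizer launched with depth $k$ depends on its prefix only through the ancestors of depth $k$ of the prefix cells. We treat an evaluation as an optimizer of level $d+1$.

\begin{lemma}\label{lem:stable}
If $v\leq f_*<v+n^{-B}$, then every score differs from its reference score by at most $d+2$.
\end{lemma}
\begin{proof}
At level $d+1$, the oscillation of $f$ on the cube contributes at most $d$, while $v$ and the rounding contribute at most $1$ each.

At a level $j\leq d$, we first show that pruning does not affect the score. Define $\mu$ on the entire tree of depth $k$ by the same rule, using the scores that the children would return. An unvisited node has an ancestor that was visited and dropped at some depth $s$, so its value is at least $\hi_s\geq\hi$. Thus all nodes with $\mu<\hi$ are visited, and each order statistic, truncated at $\hi$, is the same in the entire tree. Since adding nodes can only decrease order statistics, the entire tree gives the same $\hi$, and then the same $\lo$.

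The entire tree depends only on the message. Maxima, minima and order statistics are $1$-Lipschitz in the supremum norm. Hence, the score is a $1$-Lipschitz function of the children's scores, and the claim follows by induction.
\end{proof}

A cube $I_1\times\cdots\times I_d$ is \emph{consistent} with $\sigma$ if $\chi_i(I_i^{(s)})=\sigma_{i,s}$ for every entry of $\sigma$.

\begin{lemma}\label{lem:product}
Consider an optimizer of level $j$ with any plan, depth $k$ and hints $\sigma$.
\begin{enumerate}
\item If its score is less than $\Lambda_j$, then it evaluates a point with $f<v+\Lambda_{d+1}n^{-k}$.
\item If its reference score is less than $\Lambda_j$, then at least $n^{\sum_{i\geq j}\beta_i(k)}$ low cubes of depth $k$ are consistent with $\sigma$ and begin with the ancestors of its prefix cells.
\end{enumerate}
\end{lemma}
\begin{proof}
Both claims hold at level $d+1$. At a level $j\leq d$, a score below $\Lambda_j$ means that
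\begin{align*}
\lo<\theta_j+\Lambda_j<\hi\leq\Lambda_{j+1}.
\end{align*}
Hence, $\lo_k=\lo<\Lambda_{j+1}$. So at least $n^{\beta_j(k)}$ children launched with depth $k$ return a score below $\Lambda_{j+1}$, and we apply the induction hypothesis to them. Two distinct nodes of depth $k$ differ in their cell or in a hint, so their sets of cubes are disjoint. For a follower, these cubes are also consistent with its own hints, by the definition of its tree.
\end{proof}

Fix an integer $\nu\geq1$. We call a plan \emph{economical} if
\begin{enumerate}
\item[(a)] $\beta_j(s)\leq\lambda$ for every follower $j$ and every $s$;
\item[(b)] each block has at most $\nu+B/\lambda$ marks;
\item[(c)] $\sum_{j=1}^d\beta_j(s)\leq zs$ for every $s$;
\item[(d)] there are at most $1+zB^2/(\lambda^2\nu)$ heads.
\end{enumerate}

\begin{lemma}\label{lem:plan}
Let $n$ be large, and fix the table of some $f\in\cF(z,C)$. Let $\chi_1,\ldots,\chi_d$ be independent, uniformly random functions. With probability at least $1/2$, they belong to an economical plan under which level $1$, run with depth $B$, has a reference score of at most $0$.
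\end{lemma}
\begin{proof}
Fix a cube of depth $B$ that contains a minimizer. We call its cells, their ancestors and the hash values of these \emph{true}. We construct the plan for $j=d,\ldots,1$, maintaining the following property.
\begin{itemize}
\item[$(P_j)$] With true prefix cells and true hints, the reference score of level $j$ is at most $0$ for every depth $k$.
\end{itemize}
Property $(P_{d+1})$ holds by the definition of the table. Suppose that the levels after $j$ are constructed. We make $j$ a head if $j=1$, or if the run of followers directly after $j$ has at least $\nu$ marks. Otherwise, $j$ is a follower.

\emph{Step 1: choice of $\beta_j$ and $\theta_j$.} Compute $\mu$ from the reference scores of level $j+1$, with a true prefix and without pruning. For a head, this is done on its entire tree of depth $B$. For a follower, it is done on all cells, passing on the true hints of the later followers. These values do not involve $\chi_j$.

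We process $s=1,\ldots,B$ in turn, while shrinking an interval of integers $J$, which is initially $\{0,\ldots,\Lambda_{j+1}-1\}$. For $t\in J$, let $\mathcal{N}_s(t)$ be the following set.
\begin{itemize}
\item For a head, it consists of the nodes of depth $s$ with $\mu\leq t$.
\item For a follower, it consists of the cells of depth $s$ with $\mu\leq t$ that descend from the true cell of depth $s^-$. Here, $s^-$ is the last marked depth of $j$ before $s$, or $0$ if there is none.
\end{itemize}
By $(P_{j+1})$, this set contains the true node. Its size is at most $n^{dB}$; for a head, this is because its nodes own disjoint nonempty sets of cubes by Lemma~\ref{lem:product}. So $\lfloor\log_n|\mathcal{N}_s(t)|\rfloor$ is a nondecreasing function of $t$ with at most $dB+1$ values. We shrink $J$ by a factor of at most $dB+1$ to make it constant, and call the constant $\beta_j(s)$. By \eqref{eq:Lambda}, we may take $J=\{\theta_j,\ldots,\theta_j+2\Lambda_j-1\}$ at the end, which defines $\theta_j$.

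\emph{Step 2: growth between marks.} Let $j$ be a follower. If $s=s^-+1$, then $|\mathcal{N}_s(t)|\leq n$ and $\beta_j(s)\leq1$. Otherwise, $|\mathcal{N}_s(t)|\leq n|\mathcal{N}_{s-1}(t)|$ and $\beta_j(s)\leq\beta_j(s-1)+1$. This gives (a). It also shows that a mark $(j,s)$ has $s-s^-\geq\lambda$, and $\beta_j(s-i)\geq\lambda-i$ for $0\leq i<\lambda$. Hence, the number $\nu_j$ of marks of $j$ satisfies
\begin{align}
\nu_j\leq\frac{B}{\lambda},\qquad\nu_j\,\frac{\lambda(\lambda+1)}{2}\leq\sum_{s=1}^B\beta_j(s).\label{eq:marks}
\end{align}
The first inequality and the choice of heads give (b).

\emph{Step 3: hashing.} The construction fails at a follower $j$ if, at some mark $(j,s)$, another cell of $\mathcal{N}_s(\max J)$ has the same hash value as the true cell. These sets have fewer than $n^{\lambda+1}$ elements and are determined by $\chi_{j+1},\ldots,\chi_d$. So the probability of a failure at any level is at most $dB/n\leq1/2$.

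Suppose that there is no failure, and let $t\in J$. With true hints, the nodes of depth $s$ with $\mu\leq t$ in the follower's tree are exactly $\mathcal{N}_s(t)$. This follows by induction on $s$, because $\mu$ is nondecreasing along paths, and at a mark only the true cell of $\mathcal{N}_s(t)$ has children in the tree. For a head, the same holds by definition. In both cases, the entire tree has $\lo_s\leq\theta_j$ and $\hi_s\geq\theta_j+2\Lambda_j$ for all $s$. Moreover, $\theta_j+2\Lambda_j\leq\Lambda_{j+1}$. Since pruning does not affect the score, $(P_j)$ follows.

\emph{Step 4: the number of heads.} By $(P_1)$ and Lemma~\ref{lem:product}, we have $n^{\sum_j\beta_j(s)}=O(n^{zs})$ for each $s\leq B$. The exponent on the left is an integer, so (c) holds for large $n$. Summing \eqref{eq:marks} over the followers gives
\begin{align*}
\sum_j\nu_j\leq\frac{zB(B+1)}{\lambda(\lambda+1)}\leq\frac{zB^2}{\lambda^2}.
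\end{align*}
Every head other than level $1$ has at least $\nu$ marks in its block, which gives (d).
\end{proof}

\begin{theorem}\label{thm:beam}
For $a\geq z$ and $c>a+z+3$, we have
\begin{align*}
\cD(c)\leq2z\sqrt{d/a}+2z+1.
\end{align*}
\end{theorem}
\begin{proof}
Put $\ell=z/\sqrt{ad}\leq1$, $\lambda=\lceil\ell B\rceil$ and $\nu=\lceil a/\ell\rceil$. Given $\epsilon$, take the least $n$ with $\Lambda_{d+1}n^{-B}\leq\epsilon$.

A table is determined by its low cubes and their entries, so $\cF(z,C)$ has $2^{O(n^{zB}\log n)}$ tables. Draw $\lceil n^{zB+1}\rceil$ independent tuples $(\chi_1,\ldots,\chi_d)$. By Lemma~\ref{lem:plan} and a union bound, for large $n$ some outcome contains a suitable tuple for every table. We fix this list once and for all.

Level $1$ runs Algorithm~\ref{alg:beam} with depth $B$ for every economical plan whose hash functions are in the list. There are $O(n^{(z+1)B+1})$ such plans. Reference scores do not depend on $v$, so one of these plans has both $v\leq f_*<v+n^{-B}$ and a reference score of at most $0$. By Lemma~\ref{lem:stable}, its score is at most $d+2<\Lambda_1$. By Lemma~\ref{lem:product}, it evaluates a point with $\Delta\leq\epsilon$.

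By (b), the number of messages is
\begin{align*}
M=O\big(n^{(z+1)B+1+(\lambda+2)(\nu+B/\lambda)}\big).
\end{align*}
As $B\to\infty$, this exponent divided by $B$ tends to $z+2+\ell\nu\leq a+z+3$. So $M\leq\epsilon^{-c}$ if $B$ is a large constant and $\epsilon$ is small.

It remains to count the evaluations for one plan. By (a), a follower launches at most $n^{\lambda+2}$ children per depth. If the block of a head $j$ has $q$ marks of depth $s$, the head launches at most $n^{\beta_j(s)+2+(\lambda+2)q}$ children of depth $s+1$. By (c), $\beta_j(s)+\lambda q\leq zB$, so this is at most $n^{2+(1+2/\lambda)zB}$. By (d), there are at most $1+z/(\ell a)$ heads. Multiplying over the levels and the plans, the total is $O(\epsilon^{-\gamma_B})$, where
\begin{align*}
\lim_{B\to\infty}\gamma_B&=(z+1)+d\ell+z\Big(1+\frac{z}{\ell a}\Big)\\
&=2z\sqrt{d/a}+2z+1.
\end{align*}
\end{proof}

\subsection{Independent coins}

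A parent that cannot speak to its children can still choose among them.

\begin{lemma}\label{lem:coins}
For every $c\geq0$, we have $\cR(0)\leq\cD(c)+c$.
\end{lemma}
\begin{proof}
Take a deterministic algorithm with $M$ messages and $T$ evaluations. We let each new optimizer of level $j\geq2$ draw its own message $i\in\{1,\ldots,M\}$ uniformly. It announces the draw by using $x_j=i/M$ in its first call, which it completes through a throwaway child if $j<d$. Afterwards, it behaves as if it had received $i$.

To send a message, a parent launches children at the same point, calls each once, and keeps the first that announces the desired message. This takes $M$ evaluations on average. The original run has at most $dT$ launches, so the expected total is at most $(1+dM)T$. By Markov's inequality, twice this number suffices with probability at least $1/2$.
\end{proof}

\begin{theorem}\label{thm:coins}
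We have $\cR(0)\leq3z^{2/3}d^{1/3}+3z+4$.
\end{theorem}
\begin{proof}
Take $a=z^{2/3}d^{1/3}$ in Theorem~\ref{thm:beam}, so that $z\sqrt{d/a}=a$. Apply Lemma~\ref{lem:coins} and let $c$ decrease to $a+z+3$.
\end{proof}

\subsection{Lower bounds}

We build the hard functions from \emph{locks}. A lock on $[0,1]^m$ has a width $w\leq1$ and $H$ secrets, each with $N=n^m$ possible values. Put $\rho_h=w(2n)^{-h}/2$ and $Q_0=[0,w]^m$. For $h=1,\ldots,H$, divide $Q_{h-1}$ into $N$ equal open cubes, which have side $4\rho_h$. The $h$-th secret selects one of them, $W_h$. For $h<H$, let $Q_h$ be the concentric closed cube of side $2\rho_h$, and let $Q_H$ be the center of $W_H$. With distances in the supremum norm, define
\begin{align*}
\psi(y)=\max\Big\{\dist(y,Q_0),\max_{1\leq h\leq H}\min\{\dist(y,Q_h),\rho_h\}\Big\}.
\end{align*}
This function is $1$-Lipschitz and vanishes at $Q_H$. It also has the following properties.
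\begin{enumerate}
\item[(L1)] We have $\psi\leq\rho_1$ on $Q_0$, and $\psi\geq\rho_H$ outside $W_H$.
\item[(L2)] For $y\notin W_h$, the value $\psi(y)$ is determined by $y$ and the first $h-1$ secrets.
\item[(L3)] The set $\{\psi\leq r\}$ lies in a cube of side $2r+\min\{w,4nr\}$, and in one of side $2r$ if $r<\rho_H$.
\end{enumerate}
For (L2), each term with index $h'\geq h$ equals $\rho_{h'}$. For (L3), let $h$ be the number of values $\rho_1,\ldots,\rho_H$ that exceed $r$. The set lies within distance $r$ of $Q_h$. If $h<H$, the side of $Q_h$ is $4n\rho_{h+1}\leq4nr$.

Split the first $Gm\leq d$ coordinates into consecutive groups $y_1,\ldots,y_G$ of size $m$. Give group $g$ a lock $\psi_g$ of width $w_g$, with sets $Q_{g,h},W_{g,h}$ and heights $\rho_{g,h}$, such that
\begin{align}
\rho_{g,1}\leq\rho_{g+1,H},\qquad1\leq g<G.\label{eq:order}
\end{align}
Let $F_{G+1}$ be the maximum of the remaining coordinates, or $0$ if there are none. Put $F_g=\max\{\psi_g(y_g),F_{g+1}\}$ and $f=F_1$. Then $f$ is $1$-Lipschitz and $f_*=0$. By \eqref{eq:order}, the secrets of a lock are invisible until all inner locks are open.

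\begin{lemma}\label{lem:locks}
Let the secrets be independent and uniform, let $P\geq1$ be an integer, and let $T=P^G$. The probability that a nested algorithm evaluates a point with $f<\rho_{1,H}$ within $T$ evaluations is at most
\begin{align*}
&(1+(G-1)M)\,(P/N)^H&&\text{if it is deterministic},\\
&(1+(G-1)MT)\,(P/N)^H&&\text{if it is randomized}.
\end{align*}
\end{lemma}
\begin{proof}
A \emph{$g$-optimizer} is an optimizer of level $(g-1)m+1$. It is \emph{relevant} if its prefix has $y_{g'}\in Q_{g',0}$ for all $g'<g$. A query is a \emph{$g$-hit} if $y_{g'}\in W_{g',H}$ for all $g'\geq g$; in particular, every query is a $(G+1)$-hit. By (L1) and \eqref{eq:order}, a query that is not a $g$-hit has $F_g\geq\rho_{g,H}$, and it has $f=F_g$ under a relevant prefix. Hence, up to its first $g$-hit, a relevant $g$-optimizer behaves as if the objective were $F_g$.

Consider a $g$-optimizer that is called indefinitely on $F_g$. For $g<G$, a \emph{probe} is a descendant $(g+1)$-optimizer that has $y_g\in Q_{g,0}$ and has made a $(g+1)$-hit. For $g=G$, a probe is a single call. Each probe has one value of $y_g$, and we number the probes as they appear. The $g$-optimizer is \emph{lucky} if it makes a $g$-hit when it has at most $P$ probes, counting the current one.

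Fix its message, the coins of its whole subtree and the secrets of the groups after $g$. We claim that it is lucky for at most $P^H$ of the $N^H$ secret sequences of group $g$. In a lucky run, let $i_h\leq P$ be the index of the first probe with $y_g\in W_{g,h}$. Given $(i_1,\ldots,i_H)$, we can replay the run as follows.
\begin{itemize}
\item If $y_g\notin Q_{g,0}$, then $\psi_g(y_g)$ does not depend on the secrets.
\item If $y_g\in Q_{g,0}$ and the query is not a $(g+1)$-hit, then $F_g=F_{g+1}$, which is known.
\item Any other query belongs to a probe. When probe $i_h$ appears, we read the $h$-th secret from its $y_g$. If $h$ is the first secret not yet read, all probes so far lie outside $W_{g,h}$, so (L2) supplies their values.
\end{itemize}
The replay recovers all $H$ secrets, which proves the claim.

Let $\pi_{g,i}$ be the probability, given all secrets, that a $g$-optimizer with message $i$ is lucky. By the claim, $\mathbb{E}\pi_{g,i}\leq(P/N)^H$. In the deterministic case, all $g$-optimizers with the same message are lucky together. A union bound over level $1$ and the $(G-1)M$ other pairs $(g,i)$ bounds the probability of any luck by the first expression. In the randomized case, at most $T$ $g$-optimizers are launched for each $g\geq2$. Each has fresh coins in its subtree, so it is lucky with conditional probability at most $\sum_i\pi_{g,i}$. This gives the second expression.

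Finally, suppose that no relevant optimizer launched in the first $T$ evaluations is lucky. For $g<G$, the probes of a relevant $g$-optimizer are relevant $(g+1)$-optimizers. By downward induction, a relevant $g$-optimizer needs more than $P^{G-g+1}$ calls to make a $g$-hit. So none of the first $T$ queries is a $1$-hit, and all of them have $f\geq\rho_{1,H}$.
\end{proof}

\begin{theorem}\label{thm:sharp}
We have
\begin{align*}
\cD(0)\geq\frac{zd}{\sqrt{zd}+z+1}\geq\sqrt{zd}-z-1.
\end{align*}
\end{theorem}
\begin{proof}
Take $m=H=1$ and $G=d$. Put $\ell=\sqrt z$, $\xi=n^{1/\ell}$, $b_j=1/\ell+\sqrt j$ and $w_g=\xi^{-b_{d+1-g}}$. Then \eqref{eq:order} holds. For $r=\xi^{-s}/4$ with $s\geq0$, (L3) gives
\begin{align*}
\vol\{f\leq r\}\leq(6r)^d\xi^{V},\qquad V=\sum_{j:\,s-\ell\leq b_j<s}(s-b_j).
\end{align*}
Let $u=s-1/\ell$. If $u\leq0$, then $V=0$. Otherwise,
\begin{align*}
V&=\int_{u-\ell}^u\#\{j:u-\ell\leq\sqrt j\leq t\}\,dt\\
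&\leq\int_{u-\ell}^u\big(1+2u(t-u+\ell)\big)\,dt=\ell+u\ell^2=zs.
\end{align*}
So $\xi^V\leq r^{-z}$. The case $r>1/4$ is trivial, and hence $f\in\cF(z,6^d)$.

Apply Lemma~\ref{lem:locks} with $M=1$ and $P=\lfloor n/(3d)\rfloor$. With probability at least $2/3$, the first $P^d=\Theta(\xi^{d\ell})$ evaluations are all at least $\rho_{1,1}=\xi^{-(b_d+\ell)}/4$. Letting $n\to\infty$ gives $\cD(0)\geq d\ell/(b_d+\ell)$, which is the claim.
\end{proof}

A lock with a single secret is opened by a short message. To defeat messages and coins, we use fewer locks with many secrets each.

\begin{theorem}\label{thm:lower}
Let $\kappa=z$ in the deterministic case and $\kappa=z^{2/3}d^{1/3}$ in the randomized case. For every $c\geq0$, the corresponding exponent $\cD(c)$ or $\cR(c)$ is at least
\begin{align*}
\frac{z}{48}\sqrt{\frac{d}{c+\kappa}}.
\end{align*}
\end{theorem}
\begin{proof}
Take $w_G=N^{-1/z}$ and $w_g=2\rho_{g+1,H}$ for $g<G$. Then \eqref{eq:order} holds, and
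\begin{align}
\rho_{1,H}=\tfrac12N^{-1/z}(2n)^{-GH}.\label{eq:accuracy}
\end{align}
The ranges $[\rho_{g,H},w_g/2)$ are disjoint. By (L3), the side of $\{\psi_g\leq r\}$ is at most $6nr$ when $r$ is in the range of $g$, and at most $4r$ otherwise. If $r$ is in some range, then $r<w_G$, so $n^m=N\leq r^{-z}$. Hence, $f\in\cF(z,6^d)$.

Let $X=\sqrt{d/(c+\kappa)}$. If $X<4$, take $G=H=1$, $m=d$ and $P=\lfloor N/4\rfloor$. Then $\rho_{1,1}\geq N^{-2/z}/4$, and Lemma~\ref{lem:locks} gives an exponent of at least $z/2\geq zX/48$.

If $X\geq4$, take
\begin{align*}
G=\Big\lfloor\frac X4\Big\rfloor,\quad m=\Big\lfloor\frac dG\Big\rfloor,\quad H=\Big\lceil\frac{m}{zG}\Big\rceil,\quad P=\lfloor\sqrt N\rfloor.
\end{align*}
Since $\kappa\geq z$, we have
\begin{align}
\frac{m}{zG}\geq\frac{d}{2zG^2}\geq\frac{8(c+\kappa)}{z}\geq1.\label{eq:H}
\end{align}
Thus $GH\leq2m/z$. By \eqref{eq:accuracy}, the accuracy $\epsilon=2^{-GH-2}N^{-3/z}$ is less than $\rho_{1,H}$. For this accuracy, $M=O(N^{3c/z})$, while \eqref{eq:H} gives
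\begin{align*}
(P/N)^H\leq N^{-4(c+\kappa)/z}.
\end{align*}
In the randomized case, we also have $G\leq\sqrt{d/\kappa}=\kappa/z$, so $T=P^G\leq N^{\kappa/z}$. In both cases, the probability in Lemma~\ref{lem:locks} tends to $0$ as $n\to\infty$. Since $T=\Theta(\epsilon^{-zG/6})$ and $G\geq X/8$, the claim follows.
\end{proof}

\subsection{Arbitrary $c$}

We now combine the upper and lower bounds.

\begin{theorem}\label{thm:main}
For $1\leq z\leq d$ and $0\leq c\leq d$, we have
\begin{align*}
\frac1{48}&\leq\frac{\cD(c)}{z\sqrt{d/(c+z)}}\leq7,\\
\frac1{48}&\leq\frac{\cR(c)}{z\sqrt{d/(c+z^{2/3}d^{1/3})}}\leq15.
\end{align*}
\end{theorem}
\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}. If $c\leq10z$, Theorem~\ref{thm:elim} gives $\cD(c)\leq\sqrt{zd}\leq\sqrt{11}\,z\sqrt{d/(c+z)}$. If $c>10z$, Theorem~\ref{thm:beam} applies with $a=c/2$ and gives
\begin{align*}
\cD(c)\leq(2\sqrt2+3)\,z\sqrt{d/c}\leq7z\sqrt{d/(c+z)}.
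\end{align*}

Now let $\kappa=z^{2/3}d^{1/3}$. If $c\leq\kappa$, Theorem~\ref{thm:coins} gives $\cR(c)\leq10\kappa=10z\sqrt{d/\kappa}$. If $c>\kappa$, then $\cR(c)\leq\cD(c)\leq7z\sqrt{d/c}$. In either case, the bound is at most $10\sqrt2\,z\sqrt{d/(c+\kappa)}$.
\end{proof}

\begin{remark}
The independence of the coins is essential. If all optimizers share one random seed, the algorithm is a mixture of deterministic ones, so the first bound of Lemma~\ref{lem:locks} and the deterministic lower bounds still apply. For example, let $z=1$, $d=10^6$ and $c=0$. The exponent lies in $[998,1000]$ with a shared seed, and it is at most $307$ with independent seeds.
\end{remark}

\begin{remark}\label{rem:average}
The same orders hold for the average regret studied in \cite{source}. The lower bounds carry over, since the average regret is at least the simple regret. For the upper bounds, let every optimizer that has finished its search keep calling its best finished child, or repeat its best point at level $d$. In Algorithm~\ref{alg:elim}, all levels finish at stage $K$. After a search of $T_0$ evaluations, each with $\Delta\leq d$, all later queries have $\Delta\leq\epsilon$. The average regret is then at most $2\epsilon$ for $T\geq dT_0/\epsilon$, so the upper bounds on the exponents grow by at most $1$.
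\end{remark}

\begin{remark}
These results concern exponents for fixed $d$ as $\epsilon\to0$. The constants of Algorithm~\ref{alg:beam} are very large, and its list of hash functions is only shown to exist. We have not determined the leading constants in Theorem~\ref{thm:main}, except for $\cD(0)$ as $d/z\to\infty$, and we have not treated $z<1$.
\end{remark}

\end{document}
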